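\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{rem}[dfn]{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{An Averaged Douglas--Rachford Splitting Algorithm Is Optimal for Nonconvex Generalized DC Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the minimization of $f+g-h$, where $f$ and $g$ are convex and possibly both nonsmooth, and $\nabla h$ is $L$-Lipschitz. Yao, Jolaoso, Shehu and Yao proposed two averaged Douglas--Rachford algorithms for this problem and proved convergence when the objective is strongly convex. We show that their second algorithm, with suitable constant parameters, is an accelerated method for the nonconvex problem. It finds an $\eps$-stationary point in $O(\chi L\Delta_0\eps^{-2})$ iterations. Here $\Delta_0$ measures the initial error, and $\chi$ is a condition number of the pair $(f,g)$ that is finite for all piecewise linear-quadratic data. No deterministic method based on $\nabla h$ and the proximal maps of $f$ and $g$ can improve this bound by more than a constant factor. In contrast, for every choice of constant parameters, the unified Douglas--Rachford algorithm and the first averaged algorithm either diverge on some instance or need $\Omega(\chi^2L\Delta_0\eps^{-2})$ iterations. We also obtain convergence of the whole sequence, an accelerated linear rate without restarts in the convex case, and single-loop methods for linearly constrained nonconvex problems whose cost is linear in the condition number of the constraints.
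\end{abstract}

\section{Introduction}\label{Sec:Intro}

This paper concerns the generalized DC program
\begin{equation}\label{dc}
\min_{x\in H}\{p(x)=f(x)+g(x)-h(x)\}
\end{equation}
on a real Hilbert space $H$. The functions $f,g:H\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, and $h$ is convex with an $L$-Lipschitz gradient. Sparse regression and classification with concave penalties have this form, and so does smooth nonconvex minimization over an intersection of two convex sets. The DC algorithm solves a convex subproblem involving $f+g$ at each step. A splitting method only calls the proximal maps of $f$ and $g$ separately.

The basic splitting method for \eqref{dc} is the unified Douglas--Rachford algorithm of Chuang, He and Zhang \cite{Chuang}, a form of Davis--Yin splitting \cite{Davis}:
\begin{equation}\label{udr}
\left\{\begin{array}{l}
y_n=\prox_{\beta f}(u_n),\\
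z_n=\prox_{\beta g}\big(2y_n-u_n+\beta\nabla h(y_n)\big),\\
x_{n+1}=u_n+\kappa(z_n-y_n),
\end{array}\right.
\end{equation}
with $u_n=x_n$. Hu and Dong \cite{Hu} added inertial deviations, which must pass a norm test at every step. Yao, Jolaoso, Shehu and Yao \cite{Yao} removed this safeguard by introducing an averaging sequence. Their first algorithm combines \eqref{udr} with
\begin{equation}\label{first}
u_n=\frac{x_n+\theta v_n}{1+\theta},\qquad v_{n+1}=\frac{x_{n+1}+\theta v_n}{1+\theta},
\end{equation}
and their second combines it with
\begin{equation}\label{second}
u_n=(1-\alpha)x_n+\alpha v_n,\qquad v_{n+1}=(1-\alpha)v_n+\alpha x_n .
\end{equation}
They prove weak convergence when $f$ and $g$ are $\rho$-strongly convex with $2\rho>L$, a hypothesis that makes $p$ strongly convex. Their evidence that averaging is faster is numerical. We ask whether averaging provably accelerates \eqref{udr} on nonconvex problems, and how fast any splitting method can be on them.

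Most analyses of nonconvex Douglas--Rachford splitting require one of $f,g$ to be smooth \cite{Bian,LiPong,Themelis}. Two nonsmooth terms are treated with vanishing or horizon-dependent stepsizes in \cite{Atenas,Yurtsever}. Lin, Yang, Chen and Ma \cite{Lin} recently obtained an $O(\eps^{-2})$ bound for ADMM with a sufficiently large fixed penalty under a subtransversality condition. The exponent $2$ cannot be improved \cite{Carmon}, so in this regime the cost of splitting lies in the dependence on conditioning.

That dependence has been studied mainly for linear constraints. The smoothed proximal augmented Lagrangian method of Zhang and Luo \cite{ZL1,ZL2} has a single loop and allows an additional polyhedral constraint. Its bound is quadratic in a joint condition number of the constraints; see the comparison in \cite[Section 1.2]{LLX}. Bounds linear in the condition number of one matrix are known for smooth problems with equality constraints \cite{SunHong} and, up to logarithmic factors, for affinely constrained composite problems \cite{LLX}. Both papers prove corresponding lower bounds, and both use inner loops. We know of no earlier method, with or without inner loops, whose cost is linear in the conditioning of two general polyhedral terms.

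\medskip\noindent\textbf{Contribution.}
We measure the conditioning of $(f,g)$ by a coupling constant $\chi$ (Definition \ref{def:chi}). For the indicator functions of two subspaces it is the reciprocal of the sine of their angle. Our results are as follows.
\begin{itemize}
\item The deterministic complexity of finding an $\eps$-stationary point of \eqref{dc} is $\Theta(\chi L\Delta_0\eps^{-2})$. It is attained by \eqref{udr} and \eqref{second} with constant parameters, without restarts, safeguards or inner loops (Theorems \ref{thm:main} and \ref{thm:lower}).
\item The gain from this averaging is quadratic. Neither \eqref{udr} alone nor its variant \eqref{first} can do better than $\chi^2L\Delta_0\eps^{-2}$ with constant parameters that avoid divergence (Theorem \ref{thm:slow}).
\item The whole sequence converges on coercive definable problems in which $f$ or $g$ is real-valued (Theorem \ref{thm:kl}). In the convex setting of \cite{Yao}, under an error bound with modulus $\mu$, the algorithm needs $O(\mu^{-1}\log(1/\eps))$ iterations instead of $O(\mu^{-2}\log(1/\eps))$ (Theorem \ref{thm:linear}). This order was previously obtained by restarting \cite{Applegate,Ding}.
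\item For linearly constrained problems we obtain a single-loop method whose cost is linear in a matrix condition number or a Hoffman-type constant, with no logarithmic factor (Corollary \ref{cor:matrix}).
\end{itemize}
The iteration itself is due to \cite{Yao}. The parameter regime and the analysis are new.

\medskip\noindent\textbf{Organization.}
Section \ref{Sec:Prelims} defines and estimates the coupling constant. Section \ref{Sec:Method} proves the upper bounds. Section \ref{Sec:Lower} contains the lower bounds and the applications, and Section \ref{Sec:Final} discusses the scope of the results.

\section{Preliminaries}\label{Sec:Prelims}

We assume throughout that $L>0$, that $\dom f\cap\dom g\neq\emptyset$, and that $p_*:=\inf p>-\infty$. The upper bounds do not use the convexity of $h$. For a proper lower semicontinuous convex function $\varphi$ and $\lambda>0$, the point $\prox_{\lambda\varphi}(u)$ minimizes $\varphi+\frac1{2\lambda}\|\cdot-u\|^2$. The maps $\prox_{\lambda\varphi}$, $I-\prox_{\lambda\varphi}$ and $2\prox_{\lambda\varphi}-I$ are nonexpansive \cite{BC}. We write $\iota_C$ for the indicator function of $C$ and $P_C$ for the projection onto $C$.

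\begin{dfn}
A point $x$ is $\eps$-stationary for \eqref{dc} if
\[
\G(x):=L\,\big\|x-\prox_{(f+g)/L}\big(x+\nabla h(x)/L\big)\big\|\le\eps .
\]
\end{dfn}

This is the usual proximal gradient residual. It is continuous, it does not depend on how $f+g$ is split, and it vanishes exactly when $\nabla h(x)\in\partial(f+g)(x)$. If $\hat x$ is the proximal point in the definition, then $L(x-\hat x)+\nabla h(x)\in\partial(f+g)(\hat x)$. Hence
\begin{equation}\label{near}
\dist\big(\nabla h(\hat x),\partial(f+g)(\hat x)\big)\le2\G(x).
\end{equation}

\begin{dfn}\label{def:chi}
A number $\chi\ge1$ is a coupling constant for $(f,g)$ if, with $\lambda=1/L$,
\begin{equation}\label{chi}
\big\|y-\prox_{\lambda(f+g)}\big(y+\lambda(a+b)\big)\big\|\le\chi\|y-z\|
\end{equation}
whenever $a\in\partial f(y)$ and $b\in\partial g(z)$.
\end{dfn}

For $y=z$, inequality \eqref{chi} says that $\partial f+\partial g\subset\partial(f+g)$. Thus $\chi$ measures the stability of this inclusion. The condition is related to the error bounds in \cite{Lin,ZL2}.

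\begin{lem}\label{lem:scale}
If \eqref{chi} holds for $\lambda=1/L$, then it holds for every $\lambda\in(0,1/L]$.
\end{lem}

\begin{proof}
The proximal point $x_\lambda$ in \eqref{chi} minimizes $f+g-\ip{a+b}{\cdot}+\frac1{2\lambda}\|\cdot-y\|^2$. Let $\lambda<\lambda'$. Test each of the two minimization problems with the minimizer of the other, and add. This gives $\|x_\lambda-y\|\le\|x_{\lambda'}-y\|$.
\end{proof}

For subspaces $U,V$ of a Euclidean space, let $\nu(U,V)$ be the least $\nu\ge0$ such that $\dist(x,U\cap V)\le\nu\dist(x,V)$ for all $x\in U$. If $U\not\subset V$, this is the reciprocal of the sine of the Friedrichs angle.

\begin{lem}\label{lem:examples}
\begin{itemize}
\item[(i)] If $\dim H<\infty$ and $f,g$ are piecewise linear-quadratic, then $(f,g)$ has a coupling constant.
\item[(ii)] Suppose moreover that $f,g$ are polyhedral. Partition the domain of each into finitely many relatively open convex cells on which it is affine. Then one can take $\chi=\max\{1,\max\nu(U,V)\}$, where $U$ and $V$ range over the direction spaces of the cells of $f$ and of $g$.
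\item[(iii)] If $g$ has an $L_g$-Lipschitz gradient, one can take $\chi=\max\{1,\frac12\sqrt{L_g/L}\}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) For $c\in H$ and $d\in\dom f-\dom g$, let $X(c,d)$ minimize $f(x)+g(x-d)+\frac L2\|x-c\|^2$. With $c=y+(a+b)/L$ and $d=y-z$, the left side of \eqref{chi} equals $\|X(c,d)-X(c,0)\|$. It therefore suffices to show that $X$ is Lipschitz.

For convex piecewise linear-quadratic functions, the sum rule needs no qualification and subdifferential graphs are finite unions of polyhedra \cite[10.22 and 12.30]{RW}. The graph of $X$ is thus described by $0\in\partial f(x)+\partial g(x-d)+L(x-c)$ and is a finite union of polyhedra. Since $X$ is single-valued, it is affine on each of finitely many polyhedra that cover its domain. This domain is convex, so $X$ is Lipschitz.

(ii) The path $x(t)=X(c,td)$, $t\in[0,1]$, is continuous and piecewise affine. Near all but finitely many $t$, it is affine, it stays in one cell of $f$, and $x(t)-td$ stays in one cell of $g$. Let $U,V$ be the direction spaces of these cells. Then $\dot x\in U$ and $\dot x-d\in V$. Optimality in the directions of $U\cap V$ shows that $P_{U\cap V}x(t)$ is locally constant. Hence $\|\dot x\|=\dist(\dot x,U\cap V)\le\nu(U,V)\|d\|$, and we integrate over $[0,1]$.

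(iii) Let $x$ be the proximal point in \eqref{chi} and put $d=\nabla g(x)-\nabla g(z)$. Then $a+L(y-x)-d\in\partial f(x)$. Monotonicity of $\partial f$ and cocoercivity of $\nabla g$ give
\[
L\|y-x\|^2\le\ip d{y-x}\le\ip d{y-z}-\|d\|^2/L_g\le L_g\|y-z\|^2/4.\qedhere
\]
\end{proof}

The next lemma combines \cite[Theorem 2.9]{ABS} with the Kurdyka--\L ojasiewicz inequality of \cite{BDLS}.

\begin{lem}\label{lem:abs}
Let $\Psi:\R^d\to\R$ be continuous and definable in an o-minimal structure, and let $\partial\Psi$ be its limiting subdifferential. Suppose that a bounded sequence $\{\omega_n\}$ satisfies, for some $c,C>0$ and all $n$,
\begin{gather*}
\Psi(\omega_{n+1})+c\|\omega_{n+1}-\omega_n\|^2\le\Psi(\omega_n),\\
\dist(0,\partial\Psi(\omega_{n+1}))\le C\|\omega_{n+1}-\omega_n\|.
\end{gather*}
Then $\sum_n\|\omega_{n+1}-\omega_n\|<\infty$.
\end{lem}

\begin{dfn}
The class $\mathcal P(\chi,L,\Delta_0)$ consists of the problems \eqref{dc} with coupling constant $\chi$, each supplied with a point $x^\circ$ and subgradients $a^\circ\in\partial f(x^\circ)$, $b^\circ\in\partial g(x^\circ)$ such that
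\begin{equation}\label{init}
p(x^\circ)-p_*+\frac1L\|a^\circ+b^\circ-\nabla h(x^\circ)\|^2\le\Delta_0 .
\end{equation}
\end{dfn}

The nonconvex analysis uses the following conditions.

\begin{asm}\label{ass}
The pair $(f,g)$ has coupling constant $\chi$, and
\[
0<\alpha\le\frac1{20\chi},\qquad 0<\beta\le\frac{\alpha}{64L}.
\]
\end{asm}

\section{The Algorithm and Its Convergence}\label{Sec:Method}

We analyze \cite[Algorithm 2]{Yao} with a constant weight $\alpha$ and with $\kappa=1$.

\begin{algorithm}[H]
\caption{Averaged Douglas--Rachford Algorithm}\label{alg}
\begin{algorithmic}[1]
\State {\bf Initialization:} Fix $\alpha\in(0,1)$, $\beta>0$ and $x_0,v_0\in H$.
\State {\bf Iteration Step:} For $n=0,1,\dots$, compute
\[
\left\{\begin{array}{l}
u_n=(1-\alpha)x_n+\alpha v_n,\\
y_n=\prox_{\beta f}(u_n),\\
z_n=\prox_{\beta g}\big(2y_n-u_n+\beta\nabla h(y_n)\big),\\
x_{n+1}=u_n+z_n-y_n,\\
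v_{n+1}=(1-\alpha)v_n+\alpha x_n.
\end{array}\right.
\]
\end{algorithmic}
\end{algorithm}

Put $\gamma=2\alpha$ and $\ell=\beta L$. Under Assumption \ref{ass},
\begin{equation}\label{par}
\gamma\le\gamma\chi\le\tfrac1{10},\qquad \ell\le\tfrac{\gamma}{128}.
\end{equation}
To each $u\in H$ we attach
\begin{gather*}
y=\prox_{\beta f}(u),\qquad z=\prox_{\beta g}(2y-u+\beta\nabla h(y)),\qquad r=y-z,\\
a=(u-y)/\beta,\qquad b=(2y-u-z)/\beta+\nabla h(y).
\end{gather*}
Then
\begin{equation}\label{kkt}
a\in\partial f(y),\qquad b\in\partial g(z),\qquad a+b-\nabla h(y)=r/\beta .
\end{equation}
Quantities attached to $u_n$ carry the index $n$, and those attached to a second point $u'$ carry a prime. We write $\Delta y=y'-y$, $\Delta\nabla h=\nabla h(y')-\nabla h(y)$, and so on.

\begin{rem}
Define $m_n=\gamma(v_{n+1}-x_{n+1})$ for $n\ge-1$. Then $u_n=x_n+\frac12m_{n-1}$ and $v_{n+1}=v_n-\frac12m_{n-1}$, so Algorithm \ref{alg} reads
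\begin{equation}\label{mom}
m_n=(1-\gamma)m_{n-1}+\gamma r_n,\qquad u_{n+1}=u_n-r_n+\tfrac12m_n .
\end{equation}
The method thus gives back half of a running average of its residuals. This slows a steady drift only by a factor of two, while it damps rotations of frequency $1/\chi$ at a rate of order $\alpha$. Without averaging, their damping rate is at most of order $1/\chi^2$. In the inertial form noted in \cite{Yao}, the choice $\alpha=1/(20\chi)$ corresponds to the extrapolation coefficient $20\chi-2$, far outside the customary interval $[0,1)$.
\end{rem}

Our first lemma is a two-point version of the basic estimate in \cite{Chuang,Yao}.

\begin{lem}\label{lem:two}
For all $u,u'\in H$ we have $\|\Delta y\|\le\|\Delta u\|$, $\|\Delta z\|\le(1+\ell)\|\Delta u\|$ and
\begin{equation}\label{two}
\|\Delta u-\Delta r\|^2\le\|\Delta u\|^2-\|\Delta r\|^2+2\ell(1+\ell)\|\Delta u\|^2 .
\end{equation}
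The last term can be omitted if, for some $\rho\ge0$,
\begin{equation}\label{convex}
\text{$f$ and $g$ are $\rho$-strongly convex and $\nabla h$ is $2\rho$-Lipschitz.}
\end{equation}
\end{lem}

\begin{proof}
The first two bounds follow from nonexpansiveness. Since $\beta\Delta a=\Delta u-\Delta y$ and $\beta\Delta b=\Delta r+\beta\Delta\nabla h-\beta\Delta a$, we have
\[
\beta\big(\ip{\Delta a}{\Delta y}+\ip{\Delta b}{\Delta z}\big)
=\ip{\Delta u}{\Delta r}-\|\Delta r\|^2+\beta\ip{\Delta\nabla h}{\Delta z}.
\]
The left side is nonnegative, and the last term is at most $\ell(1+\ell)\|\Delta u\|^2$. Expanding $\|\Delta u-\Delta r\|^2$ gives \eqref{two}. Under \eqref{convex}, the left side is at least $\beta\rho(\|\Delta y\|^2+\|\Delta z\|^2)$, which dominates the last term.
\end{proof}

For a pair $(u,m)\in H\times H$, define the energy
\[
E(u,m)=\|r-\tfrac12m\|^2+\|\tfrac12m\|^2,
\]
and put $E_n=E(u_n,m_n)$. For a fixed step $n$ we abbreviate
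\[
s=r_n-\tfrac12m_n,\qquad \delta=r_{n+1}-r_n,\qquad q=r_{n+1}-m_n .
\]
By \eqref{mom} and these definitions,
\begin{equation}\label{ident}
\begin{gathered}
u_{n+1}-u_n=-s,\qquad m_{n+1}-m_n=\gamma q,\qquad r_n-m_n=q-\delta,\\
r_n=2s+\delta-q,\qquad r_{n+1}=2(s+\delta)-q,\qquad m_n=2(s+\delta-q).
\end{gathered}
\end{equation}

\begin{lem}\label{lem:energy}
For every $n\ge0$,
\[
E_{n+1}\le E_n-\|\delta\|^2-\gamma(1-\alpha)\|q\|^2+2\ell(1+\ell)\|s\|^2 .
\]
The last term can be omitted under \eqref{convex}.
\end{lem}

\begin{proof}
Put $\xi=s+\delta$ and $\eta=\frac12m_n$, so that $\xi-\eta=q$. Then
\[
E_{n+1}=\|\xi-\alpha q\|^2+\|\eta+\alpha q\|^2=\|\xi\|^2+\|\eta\|^2-\gamma(1-\alpha)\|q\|^2 .
\]
Now apply \eqref{two} to $u_n$ and $u_{n+1}$, for which $\Delta u=-s$ and $\Delta u-\Delta r=-\xi$.
\end{proof}

The energy controls the oscillation of the residual. To control its size we bring in the objective, through a Lagrangian and a tilted proximal value:
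\begin{align*}
\Lambda(u)&=\beta\big(f(y)+g(z)-h(y)+\ip br\big),\\
M(u,m)&=\min_{w\in H}\Big\{\beta p(y+w)-\ip mw+\frac\gamma2\|w\|^2\Big\}.
\end{align*}
Under Assumption \ref{ass} the function in braces is $(\gamma-\ell)$-strongly convex. We denote its minimizer by $w=w(u,m)$. The function $\Lambda$ is a variant of the Douglas--Rachford envelope \cite{Themelis}. The idea of combining a Lagrangian with twice a proximal value comes from \cite{ZL1}.

\begin{lem}\label{lem:values}
Under Assumption \ref{ass}, all pairs $(u,m)$ and $(u',m')$ satisfy
\begin{align}
&(\gamma-\ell)\|w\|\le\gamma\chi\|r\|+\|r-m\|,\label{w}\\
&M\ge\beta p_*-\frac{\|m\|^2}{2\gamma},\qquad M\ge\Lambda-\frac{\|r-m\|^2}{2(\gamma-\ell)},\label{Mlow}\\
&\Delta M\le\ip{m'}{\Delta y}+\|w\|\big(\|\Delta m\|+\gamma\|\Delta u\|\big)+\frac\gamma2\|\Delta u\|^2,\label{dM}\\
&\Delta\Lambda\ge\ip{r+r'}{\Delta y}+\ip{\Delta r-\Delta u}{r'}-\ell\|r'\|\|\Delta u\|-\frac\ell2\|\Delta u\|^2.\label{dL}
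\end{align}
\end{lem}

\begin{proof}
Let $\lambda=\beta/\gamma\le1/L$. The optimality condition for $w$ is
\[
y+w=\prox_{\lambda(f+g)}\big(y+\lambda\nabla h(y+w)+m/\gamma\big).
\]
By \eqref{kkt}, $y+\lambda(a+b)=y+\lambda\nabla h(y)+r/\gamma$. Lemma \ref{lem:scale} and nonexpansiveness give $\|w\|\le\chi\|r\|+\lambda L\|w\|+\|r-m\|/\gamma$, which is \eqref{w}.

The first bound in \eqref{Mlow} follows from $p\ge p_*$. For the second, add the subgradient inequalities for $f$ at $y$ and $g$ at $z$ to the quadratic lower bound for $-h$ at $y$. This gives, for every $x$,
\[
\beta p(x)\ge\Lambda+\ip r{x-y}-\frac\ell2\|x-y\|^2 .
\]
Insert this in the definition of $M$ and minimize.

Testing the problem that defines $M(u',m')$ with $w-\Delta y$ gives
\[
\Delta M\le\ip{m'}{\Delta y}-\ip{\Delta m+\gamma\Delta y}{w}+\frac\gamma2\|\Delta y\|^2 .
\]
Since $\|\Delta y\|\le\|\Delta u\|$, this proves \eqref{dM}.

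Finally, add the four relations
\begin{gather*}
f(y')-f(y)\ge\ip a{\Delta y},\qquad g(z')-g(z)\ge\ip b{\Delta y-\Delta r},\\
h(y)-h(y')\ge-\ip{\nabla h(y)}{\Delta y}-\tfrac L2\|\Delta y\|^2,\\
\ip{b'}{r'}-\ip br=\ip b{\Delta r}+\ip{\Delta b}{r'}.
\end{gather*}
By \eqref{kkt}, the result is $\Delta\Lambda\ge\ip r{\Delta y}+\ip{\beta\Delta b}{r'}-\frac\ell2\|\Delta y\|^2$. Substituting $\beta\Delta b=\Delta y+\Delta r-\Delta u+\beta\Delta\nabla h$ yields \eqref{dL}.
\end{proof}

In $2\Delta M-\Delta\Lambda$, the inner products with $\Delta y$ nearly cancel when $m$ is close to $r$, and the energy pays for the difference. We therefore define
\[
\Psi(u,m)=2M(u,m)-\Lambda(u)+\frac{24}\gamma E(u,m),\qquad R(u,m)=\max\{\|r\|,\|m\|\}.
\]
Their values at $(u_n,m_n)$ are denoted by $\Psi_n$ and $R_n$.

\begin{lem}\label{lem:descent}
Under Assumption \ref{ass}, we have $\Psi\ge\max\{M,\beta p_*\}$ and
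\begin{equation}\label{descent}
\Psi_{n+1}\le\Psi_n-\tfrac1{11}R_n^2\qquad(n\ge0).
\end{equation}
\end{lem}

\begin{proof}
We have $\|m\|^2\le4E$ and $\|r-m\|^2\le2E$. Hence \eqref{Mlow} gives $M-\Lambda\ge-2E/\gamma$ and $M\ge\beta p_*-2E/\gamma$. This proves the lower bounds on $\Psi$.

Let $S=\|s\|$, $Q=\|q\|$, $D=\|\delta\|$ and $w=w(u_n,m_n)$. Apply \eqref{dM} and \eqref{dL} to two consecutive pairs. This gives $2\Delta M-\Delta\Lambda\le T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=\ip{2m_{n+1}-r_n-r_{n+1}}{y_{n+1}-y_n},& T_2&=-\ip{s+\delta}{r_{n+1}},\\
T_3&=2\gamma\|w\|(Q+S),& T_4&=\ell\|r_{n+1}\|S+(\gamma+\tfrac\ell2)S^2 .
\end{align*}
By \eqref{ident}, $2m_{n+1}-r_n-r_{n+1}=\delta-2(1-\gamma)q$. Therefore
\[
T_1\le SD+2SQ .
\]
Again by \eqref{ident},
\[
T_2=-2\|s+\delta\|^2+\ip{s+\delta}q\le-2S^2+4SD+SQ+QD .
\]
From \eqref{w}, \eqref{par} and \eqref{ident} we get
\[
\gamma\|w\|\le\tfrac{128}{127}\big(\tfrac1{10}(2S+Q+D)+Q+D\big)\le0.202\,S+1.11\,(Q+D),
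\]
and so
\[
T_3\le0.404\,S^2+2.624\,SQ+2.22\,(SD+Q^2+QD).
\]
Since $\ell\le1/1280$ and $\|r_{n+1}\|\le2S+2D+Q$,
\[
T_4\le0.102\,S^2+0.002\,S(Q+D).
\]
Adding the four bounds and rounding upwards,
\[
2\Delta M-\Delta\Lambda\le-1.49\,S^2+6SQ+8SD+4QD+2.3\,Q^2 .
\]
Lemma \ref{lem:energy} and \eqref{par} give
\[
\frac{24}\gamma(E_{n+1}-E_n)\le-240D^2-22.8\,Q^2+0.39\,S^2 .
\]
We add the last two inequalities and use
\[
6SQ\le\tfrac12S^2+18Q^2,\qquad 8SD\le\tfrac1{10}S^2+160D^2,\qquad 4QD\le\tfrac12Q^2+8D^2 .
\]
The result is
\[
\Psi_n-\Psi_{n+1}\ge\tfrac12S^2+2Q^2+72D^2 .
\]
By \eqref{ident}, $R_n\le2(S+Q+D)$. The Cauchy--Schwarz inequality now gives $R_n^2\le4(2+\frac12+\frac1{72})(\Psi_n-\Psi_{n+1})$, which implies \eqref{descent}.
\end{proof}

We can now prove the main upper bound.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] For all $x_0,v_0\in H$, Algorithm \ref{alg} satisfies $\sum_n\|y_n-z_n\|^2<\infty$ and $\sum_n\G(y_n)^2<\infty$. In particular, every strong cluster point $\bar x$ of $\{y_n\}$ satisfies $\nabla h(\bar x)\in\partial(f+g)(\bar x)$.
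\item[(ii)] If \eqref{init} holds and $x_0=v_0=x^\circ+\beta a^\circ$, then
\[
\sum_{n=0}^\infty\G(y_n)^2\le\frac{12\Delta_0}\beta .
\]
Hence, with $\alpha=1/(20\chi)$ and $\beta=1/(1280\chi L)$, one of the first
\[
\big\lceil 15360\,\chi L\Delta_0\,\eps^{-2}\big\rceil
\]
points $y_n$ is $\eps$-stationary. One can take the point with the smallest $\|y_n-z_n\|$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{chi}, \eqref{kkt} and \eqref{par},
\begin{equation}\label{Gr}
\G(y_n)\le L\chi\|r_n\|+\|r_n\|/\beta\le(1+\tfrac1{1280})\|r_n\|/\beta .
\end{equation}
Lemma \ref{lem:descent} gives $\sum_nR_n^2\le11(\Psi_0-\beta p_*)<\infty$. This proves (i).

For (ii), it remains to show that $\Psi_0-\beta p_*\le\beta\Delta_0$. Put $d^\circ=a^\circ+b^\circ-\nabla h(x^\circ)$. We have $y_0=x^\circ$, $a_0=a^\circ$ and $m_0=\gamma r_0$. Moreover,
\[
x^\circ=\prox_{\beta g}(x^\circ+\beta b^\circ),\qquad z_0=\prox_{\beta g}(x^\circ+\beta b^\circ-\beta d^\circ).
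\]
Hence $E_0\le\|r_0\|^2\le\beta^2\|d^\circ\|^2$. Taking $w=0$ shows that $M(u_0,m_0)\le\beta p(x^\circ)$. The subgradient inequality for $g$ at $x^\circ$ gives
\[
\beta p(x^\circ)-\Lambda(u_0)\le\beta\ip{b^\circ-b_0}{r_0}=\ip{\beta d^\circ-r_0}{r_0}\le\tfrac14\beta^2\|d^\circ\|^2 .
\]
Since $\beta/\gamma\le1/(128L)$, we conclude that
\[
\Psi_0\le\beta p(x^\circ)+\frac{25\beta^2}\gamma\|d^\circ\|^2\le\beta(p_*+\Delta_0).
\]
Thus $\sum_n\|r_n\|^2\le11\beta\Delta_0$, and all claims in (ii) follow from \eqref{Gr}.
\end{proof}

The same potential gives convergence of the whole sequence.

\begin{thm}\label{thm:kl}
Let Assumption \ref{ass} hold and let $\dim H<\infty$. Suppose that $f,g,h$ are definable in a common o-minimal structure, that $p$ has bounded sublevel sets, and that $f$ or $g$ is real-valued. Then, from any starting points, all sequences of Algorithm \ref{alg} converge. The common limit $\bar x$ of $\{y_n\}$ and $\{z_n\}$ satisfies $0\in\partial f(\bar x)+\partial g(\bar x)-\nabla h(\bar x)$.
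\end{thm}

\begin{proof}
Put $\omega_n=(u_n,m_n)$. We know that $R_n\to0$, and so $w_n:=w(\omega_n)\to0$ by \eqref{w}. Also
\[
\Psi_0\ge M(\omega_n)\ge\beta p(y_n+w_n)-\|m_n\|^2/(2\gamma).
\]
Hence $\{y_n\}$ and $\{z_n\}$ are bounded. Since $f$ or $g$ is real-valued, one of $\{a_n\}$, $\{b_n\}$ is bounded, and \eqref{kkt} then bounds the other. As $u_n=y_n+\beta a_n$, the sequence $\{\omega_n\}$ is bounded.

The function $\Psi$ is definable. The map $u\mapsto r$ is Lipschitz by Lemma \ref{lem:two}. So \eqref{w}, \eqref{dM}, \eqref{dL} and the definition of $E$ give a constant $C$ with
\[
\Psi(\omega')-\Psi(\omega)\le C\big(R(\omega)+\|\omega'-\omega\|\big)\|\omega'-\omega\|
\]
for all $\omega,\omega'$. Exchanging $\omega$ and $\omega'$ shows that $\Psi$ is locally Lipschitz, with Lipschitz modulus at most $CR(\omega)$ at $\omega$. Hence $\dist(0,\partial\Psi(\omega))\le CR(\omega)$.

By \eqref{ident} and $\|\delta\|\le(2+\ell)\|s\|$, each of $R_n$ and $\|\omega_{n+1}-\omega_n\|$ is at most a constant multiple of the other. Since $R$ is Lipschitz, $R_{n+1}$ is also at most a constant multiple of $\|\omega_{n+1}-\omega_n\|$. Together with \eqref{descent}, this verifies the hypotheses of Lemma \ref{lem:abs}. Thus $\omega_n$ converges to a pair $(\bar u,0)$ with zero residual. The other sequences are continuous functions of $\omega_{n-1}$ and $\omega_n$, and \eqref{kkt} at $\bar u$ gives the inclusion.
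\end{proof}

Next we return to the convex setting \eqref{convex}, which includes that of \cite{Yao}. Assumption \ref{ass} is not needed here. Let $\Gamma_\beta$ be the set of points $u$ with $r=0$.

\begin{thm}\label{thm:linear}
Let \eqref{convex} hold, let $\beta>0$, and suppose that $\Gamma_\beta\ne\emptyset$. Let $x_0=v_0$ and $d_0=\dist(x_0,\Gamma_\beta)$. Suppose that, for some $\mu\in(0,1]$,
\[
\mu\dist(u,\Gamma_\beta)\le\|r\|\qquad\text{whenever }\|u-x_0\|\le3d_0 .
\]
If $0<\alpha\le\mu/4$, then
\[
\|y_n-z_n\|^2\le3d_0^2\,(1-\alpha/7)^n\qquad(n\ge0).
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:two}, the map $u\mapsto u-r$ is nonexpansive, so $\Gamma_\beta$ is closed and convex. For $\bar u\in\Gamma_\beta$ put $B_n(\bar u)=\|u_n-\bar u\|^2+\|v_{n+1}-\bar u\|^2$. As in \cite{Yao},
\begin{align*}
B_{n+1}(\bar u)&=\|x_{n+1}-\bar u\|^2+\|v_{n+1}-\bar u\|^2-\gamma(1-\alpha)\|x_{n+1}-v_{n+1}\|^2\\
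&\le B_n(\bar u)-(1-\alpha)\|m_n\|^2/\gamma .
\end{align*}
Taking $\bar u=P_{\Gamma_\beta}x_0$ gives $\|u_n-x_0\|\le(1+\sqrt2)d_0$. So the error bound applies at every $u_n$.

Set $W_n=E_n+\gamma^2\inf_{\Gamma_\beta}B_n$ and $X_n=\|r_n-m_n\|^2+\|m_n\|^2$. Since $r_n-m_n=q-\delta$ and $\alpha\le\frac14$, the Cauchy--Schwarz inequality gives
\[
\|r_n-m_n\|^2\le\frac2\gamma\big(\|\delta\|^2+\gamma(1-\alpha)\|q\|^2\big).
\]
Lemma \ref{lem:energy} therefore yields $W_{n+1}\le W_n-\alpha X_n$.

Now take $\bar u=P_{\Gamma_\beta}u_n$. The error bound gives $\gamma\|u_n-\bar u\|\le\frac12\|r_n\|$. Since $v_{n+1}-u_n=m_n/\gamma-r_n$, we also have $\gamma\|v_{n+1}-\bar u\|\le\|r_n\|+\|m_n\|$. Hence $\gamma^2B_n(\bar u)\le\frac12X_n+5X_n$. As $E_n\le\frac32X_n$, we obtain $W_n\le7X_n$, and so $W_{n+1}\le(1-\alpha/7)W_n$.

Finally, $\|r_n\|^2\le2E_n\le2W_n$. Lemma \ref{lem:two} gives $\|r_0\|\le d_0$, so $W_0\le d_0^2+2\gamma^2d_0^2\le\frac32d_0^2$.
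\end{proof}

\begin{rem}
Let $h=0$ and let $f,g$ be the indicator functions of two lines in $\R^2$ meeting at the origin at an angle $\vartheta$. Then $\mu=\sin\vartheta$, and each step of \eqref{udr} with $u_n=x_n$ multiplies $\|r_n\|^2$ by $1-\kappa(2-\kappa)\mu^2\ge1-\mu^2$. Theorem \ref{thm:linear} gives the rate $1-\mu/28$.
\end{rem}

\section{Lower Bounds and Applications}\label{Sec:Lower}

\subsection{Optimality among deterministic methods}

A query is a pair $(x,t)$ with $t>0$. The oracle returns $\prox_{tf}(x)$, $\prox_{tg}(x)$, $\nabla h(x)$ and the values of $f,g,h$ at $x$. A deterministic method knows $\chi,L,\Delta_0,\eps$, the dimension and $(x^\circ,a^\circ,b^\circ)$. Its queries and its output are arbitrary functions of this information and of the earlier answers.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\chi\ge3$, $\eps^2\le cL\Delta_0$ and $N\le c\chi L\Delta_0\eps^{-2}$. For every deterministic method that makes $N$ queries, there is a finite-dimensional problem in $\mathcal P(\chi,L,\Delta_0)$ on which its output is not $\eps$-stationary.
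\end{thm}

The proof adapts the chain construction of \cite{Carmon} and the path-graph construction of \cite{LLX,SunHong} to two proximal oracles.

\begin{proof}
\emph{The instance.} Fix smooth nondecreasing functions $\sigma,\tau:\R\to[0,\infty)$ whose derivatives have compact support. We require $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\tau'\ge1$ on $[-1,1]$. Let $k=\lfloor\chi/3\rfloor$ and $K\ge2$. A vector $x=(x_{j,i})\in\R^{3kK}$ consists of $K$ blocks of length $3k$. Put $O_0=1$ and
\[
I_j=k^{-1/2}\sum_{i\le k}x_{j,i},\qquad O_j=k^{-1/2}\sum_{i>2k}x_{j,i},
\]
and define
\[
\varphi(x)=\sum_{j=1}^K\Big(\tfrac12\min\{I_j,0\}^2-\sigma(O_{j-1})\tau(I_j)\Big).
\]
The functionals $I_j,O_j$ with $j\ge1$ are orthonormal, and each occurs in at most one summand. So $\nabla\varphi$ is $L_0$-Lipschitz for an absolute constant $L_0$.

Let $U$ be the subspace defined by $x_{j,i}=x_{j,i+1}$ for all odd $i<3k$, and let $V$ be defined by the same equations for even $i<3k$. Then $U\cap V$ consists of the vectors that are constant on each block. Set
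\[
f=\iota_U+\tfrac{L_0}2\|\cdot\|^2,\qquad g=\iota_V,\qquad h=\tfrac{L_0}2\|\cdot\|^2-\varphi,
\]
and $x^\circ=a^\circ=b^\circ=0$. The function $h$ is convex, and we may take $L=2L_0$. We have $p(0)-p_*\le K\sup\tau$ and $\|\nabla h(0)\|=\tau'(0)$. So the left side of \eqref{init} is at most $C_0K$ for an absolute constant $C_0$.

Since $\prox_{\lambda(f+g)}=(1+\lambda L_0)^{-1}P_{U\cap V}$, the left side of \eqref{chi} equals $\dist(y,U\cap V)$. For $y\in U$,
\begin{align*}
\dist(y,U\cap V)^2&\le\sum_{j,i}(y_{j,i}-y_{j,1})^2\\
&\le\frac{9k^2}2\sum_{j}\sum_{i<3k}(y_{j,i+1}-y_{j,i})^2=9k^2\dist(y,V)^2 .
\end{align*}
Hence $\chi$ is a coupling constant.

\emph{Each query advances one level.} Order the coordinates lexicographically. For $1\le j\le K$ and $k\le i\le2k$, let $F_{j,i}$ be the span of the coordinate vectors up to $(j,i)$. List these spaces as $F_1\subset\dots\subset F_{K(k+1)}$, and put $F_0=\{0\}$.

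Because $\sigma(0)=\sigma'(0)=0$, the map $\nabla\varphi$ sends $F_{j,i}$ into $F_{j,k}$. The proximal maps of $f$ and $g$ are multiples of $P_U$ and $P_V$, which only average adjacent coordinates. So all three oracle maps send $F_n$ into $F_{n+1}$ for $n<K(k+1)$.

\emph{Early levels contain no good point.} Let $x\in F_{(K-1)(k+1)}$, and let $\hat x\in U\cap V$ be the proximal point in the definition of $\G(x)$. The last block of $\hat x$ is zero. Put $t_j=I_j(\hat x)=O_j(\hat x)$, and let $j$ be the first index with $t_j<1$. Then $\sigma(O_{j-1})=1$ at $\hat x$.

Let $e\in U\cap V$ be the nonnegative unit vector supported on block $j$. Since $\varphi$ is nonincreasing in $O_j$,
\[
\sqrt3\,\ip{\nabla\varphi(\hat x)}e\le\min\{t_j,0\}-\tau'(t_j)\le-1 .
\]
Moreover, $\partial(f+g)(\hat x)-\nabla h(\hat x)=\nabla\varphi(\hat x)+(U\cap V)^\perp$. So \eqref{near} gives $\G(x)\ge1/(2\sqrt3)>1/4$.

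\emph{Scaling.} Given $L$ and $\eps$, put $t=8L_0\eps/L$ and replace each function $\psi\in\{f,g,h\}$ by $\frac{Lt^2}{2L_0}\psi(\cdot/t)$. The smoothness constant becomes $L$, and the coupling constant and the levels are unchanged. The residual $\G$ is multiplied by $4\eps$, and the left side of \eqref{init} by $32L_0\eps^2/L$. Choose
\[
K=\big\lfloor L\Delta_0/(32L_0C_0\eps^2)\big\rfloor .
\]
For sufficiently small absolute $c$, we have $K\ge2$ and $N\le(K-1)(k+1)$. The scaled problem lies in $\mathcal P(\chi,L,\Delta_0)$ and satisfies $\G>\eps$ on $F_N$.

\emph{Arbitrary methods.} Let $Z$ be a matrix with $3kK$ orthonormal columns in $\R^{3kK+N+1}$, and compose $f,g,h$ with $Z^\top$. For convex $\psi$,
\[
\prox_{\psi\circ Z^\top}(x)=x+Z\big(\prox_\psi(Z^\top x)-Z^\top x\big).
\]
So the new problem lies in the same class, and its residual at $x$ is $\G(Z^\top x)$.

Let $X_0,\dots,X_{N-1}$ be the query points and $X_N$ the output. We choose $Z$ while the method runs. When $X_n$ is produced, only the columns indexed by the coordinates of $F_n$ have been fixed. All later columns are chosen orthogonal to $X_0,\dots,X_n$, which the dimension permits. Then $Z^\top X_n\in F_n$. The answer to this query depends only on the columns for $F_{n+1}$, and we fix these before answering. Thus all answers are consistent with the final matrix $Z$. Since $Z^\top X_N\in F_N$, the output is not $\eps$-stationary.
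\end{proof}

\subsection{Comparison with the other Douglas--Rachford algorithms}

We now show that the particular averaging \eqref{second} matters. The next theorem concerns the first algorithm of \cite{Yao}. The case $\theta=0$ is the unified algorithm of \cite{Chuang}.

\begin{thm}\label{thm:slow}
Let $\chi\ge2$ and $\eps^2\le L\Delta_0/16$. Consider \eqref{udr} and \eqref{first} with any constants $\theta\ge0$, $\kappa\in(0,2]$ and $\beta>0$, started at $x_0=v_0=x^\circ+\beta a^\circ$.
\begin{itemize}
\item[(i)] If $\beta L>3/(\chi^2-1)$, there is a problem in $\mathcal P(\chi,L,\Delta_0)$ on $\R^2$ for which $\|y_n-z_n\|$ is unbounded.
\item[(ii)] Otherwise, there is a problem in $\mathcal P(\chi,L,\Delta_0)$ on $\R$ for which $\G(y_n)>\eps$ for all $n\le\chi^2L\Delta_0/(128\eps^2)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Put $\mathsf s=1/\chi$ and $\mathsf c=\sqrt{1-\mathsf s^2}$. Let $f$ and $g$ be the indicator functions of the lines spanned by $(1,0)$ and $(\mathsf c,\mathsf s)$, and let $h=\frac L2\|\cdot\|^2$. Take $x^\circ=b^\circ=0$ and $a^\circ=(0,\sqrt{L\Delta_0})$. This problem lies in the class, and $u_0\ne0$. The residual is $r=Ju$, where
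\[
J=\begin{pmatrix}1-\mathsf c^2(1+\ell)&\mathsf{cs}\\-\mathsf{cs}(1+\ell)&\mathsf s^2\end{pmatrix},\qquad
\det J=\mathsf s^2,\qquad \operatorname{tr}J=2\mathsf s^2-\ell\mathsf c^2<-\mathsf s^2 .
\]
Let $\nu$ be an eigenvalue of $J$ and put $\omega=-1/(\kappa\nu)$. If $\nu$ is real, it is negative and $\omega>0$. Otherwise $|\nu|^2=\mathsf s^2$ and $\operatorname{Re}\nu<-\mathsf s^2/2$, so $\operatorname{Re}\omega>1/4$.

Put $t=\theta/(1+\theta)$, $\zeta_0=t(1-t)$ and $d_n=x_n-v_n$. The iteration reads
\[
d_{n+1}=\zeta_0d_n-t\kappa Ju_n,\qquad u_{n+1}=u_n-\kappa Ju_n-td_{n+1},\qquad d_0=0 .
\]
Suppose that $\{r_n\}$ is bounded. Then so is $\{u_n\}$, and $\hat u(\zeta)=\sum_nu_n\zeta^{-n}$ converges for $|\zeta|>1$. There it satisfies
\begin{equation}\label{gen}
\big(I+\kappa\Phi(\zeta)J\big)\hat u(\zeta)=\frac\zeta{\zeta-1}u_0,
\end{equation}
where
\[
\Phi(\zeta)=\frac{(1-t^2)\zeta-\zeta_0}{(\zeta-1)(\zeta-\zeta_0)}
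=\frac{1-t}{1-\zeta_0}\Big(\frac1{\zeta-1}+\frac{t^3}{\zeta-\zeta_0}\Big).
\]

We claim that $\Phi(\zeta)=\omega$ for some $|\zeta|>1$. The function $\Phi$ maps $(1,\infty)$ onto $(0,\infty)$, which settles the real case. For $|\zeta|=1$ with $\zeta\neq1$, we have $\operatorname{Re}\frac1{\zeta-1}=-\frac12$, and so
\[
\operatorname{Re}\Phi(\zeta)\le\frac{t^3(1-t)}{(1-\zeta_0)^2}\le\frac{27}{256}\cdot\frac{16}9<\frac14 .
\]
Hence, for $\operatorname{Re}\omega>1/4$, the quadratic equation $\omega(\zeta-1)(\zeta-\zeta_0)=(1-t^2)\zeta-\zeta_0$ has no root on the unit circle; $\zeta=1$ is not a root because $t<1$. Its number of roots outside the circle is therefore constant on this half-plane. That number is positive for real $\omega$, which proves the claim.

Apply a left eigenvector of $J$ for $\nu$ to \eqref{gen} at such a $\zeta$. The left side vanishes, so this eigenvector annihilates $u_0$. In dimension two, this forces $u_0$ to be an eigenvector of $J$. But $u_0$ is a nonzero multiple of $(0,1)$ and $\mathsf{cs}\ne0$, a contradiction.

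(ii) Put $X=\Delta_0/(4\eps)$, $f(x)=2\eps\max\{X-x,0\}$ and $g=h=0$. Take $x^\circ=b^\circ=0$ and $a^\circ=-2\eps$. The left side of \eqref{chi} vanishes, and \eqref{init} holds. Since $2\eps/L\le X/2$, we have $\G(y)=2\eps$ for all $y\le X/2$.

By \eqref{kkt}, $|r_n|=\beta|a_n|\le2\beta\eps$. So $\max\{x_n,v_n\}$ starts at $-2\beta\eps$ and increases by at most $4\beta\eps$ per step. It follows that $y_n\le u_n+2\beta\eps\le4\beta\eps n$. Thus $\G(y_n)=2\eps$ for $n\le\Delta_0/(32\beta\eps^2)$. Finally, $1/\beta\ge L(\chi^2-1)/3\ge L\chi^2/4$.
\end{proof}

\subsection{Problems with a linear operator}

Let $A:H\to H'$ be a linear operator between Hilbert spaces, scaled so that $\|A\|=1$. Let $f_0,g_0$ be proper, convex and lower semicontinuous, and consider
\begin{equation}\label{comp}
\min_{x\in H}\ f_0(x)+g_0(Ax)-h(x).
\end{equation}
Suppose that \eqref{init} holds with $a^\circ\in\partial f_0(x^\circ)$ and $b^\circ=A^*\eta^\circ$, where $\eta^\circ\in\partial g_0(Ax^\circ)$ is given. We define $\G$ with $f_0+g_0\circ A$ in place of $f+g$.

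\begin{cor}\label{cor:matrix}
Let $\varkappa\ge1$, and suppose that one of the following holds.
\begin{itemize}
\item[(a)] $f_0=0$ and $AA^*\succeq\varkappa^{-2}I$.
\item[(b)] The spaces are finite-dimensional, $f_0$ is the indicator function of $\{x:Gx\le d\}$, and $g_0$ is the indicator function of a point. For every set $\mathcal I$ of rows of $G$, the pseudoinverse of $A|_{\ker G_{\mathcal I}}$ has norm at most $\varkappa$.
\end{itemize}
Then a single-loop method with constant parameters finds an $\eps$-stationary point of \eqref{comp} within $\lceil15360\,\varkappa L\Delta_0\eps^{-2}\rceil$ iterations. Each iteration uses one gradient of $h$, one proximal step for each of $f_0$ and $g_0$, and a fixed number of products with $A$ and $A^*$.
\end{cor}

\begin{proof}
We use the lifting of O'Connor and Vandenberghe \cite{OV}. Put $B=(I-AA^*)^{1/2}$ and $C=[A\ \ B]$, so that $CC^*=I$. On $H\times H'$, define
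\[
f(x,\tilde x)=f_0(x)+\iota_{\{0\}}(\tilde x),\qquad g=g_0\circ C,
\]
and let $h$ depend only on $x$. Then $\partial g=C^*\circ\partial g_0\circ C$ and
\[
\prox_{\beta g}=I+C^*(\prox_{\beta g_0}-I)C .
\]
At $(x^\circ,0)$ we take the subgradients $(a^\circ,-B\eta^\circ)$ and $C^*\eta^\circ$. The left side of \eqref{init} is unchanged, and the lifted residual at $(x,0)$ equals $\G(x)$.

Run Algorithm \ref{alg} on the lifted problem. The second component of every iterate has the form $B\xi$ with a known $\xi$, and we store $\xi$. Then $B$ is needed only through $B^2=I-AA^*$, which gives the stated cost per iteration. By Theorem \ref{thm:main}, it remains to show that $\varkappa$ is a coupling constant.

In case (a), consider the points $(y,0)$ and $z$, with $\eta\in\partial g_0(Cz)$. Choose $y'$ with $Ay'=Cz$ and $\|y'-y\|\le\varkappa\|Cz-Ay\|\le\varkappa\|z-(y,0)\|$. Let $\Pi=\prox_{(g_0\circ A)/L}$. Since $A^*\eta\in\partial(g_0\circ A)(y')$, we have $\Pi(y'+A^*\eta/L)=y'$. As $I-\Pi$ is nonexpansive, $\|y-\Pi(y+A^*\eta/L)\|\le\|y-y'\|$. This is \eqref{chi}.

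In case (b), apply Lemma \ref{lem:examples}(ii) with $U=\ker G_{\mathcal I}\times\{0\}$ and $V=\ker C$. Since $\dist((x,0),V)=\|Ax\|$, we get $\nu(U,V)\le\varkappa$.
\end{proof}

Case (a) includes the model of \cite{LLX} when its stacked constraint matrix has full row rank, and it needs neither an inner loop nor a logarithmic factor. Case (b) is the model of \cite{ZL2}, now with a bound that is linear in a Hoffman-type constant. Those papers use KKT residuals and their own measures of the initial error. Our bounds use $\G$ and a feasible starting point, and $\Delta_0$ includes the subgradient term in \eqref{init}.

\subsection{Two models from machine learning}

The experiments in \cite{Yao} include least squares with a logarithmic regularizer and the support vector machine with an $\ell_1$ penalty. In both, $g$ is a multiple of an $\ell_1$ norm, so the strong convexity hypothesis of that paper fails. However, $f$ and $g$ are real-valued and piecewise linear-quadratic. Lemma \ref{lem:examples}(i) and Theorem \ref{thm:main} therefore apply for every data matrix.

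All functions in these models are definable in the real exponential field, which is o-minimal. The logarithmic model has bounded sublevel sets, and so does the support vector machine when both labels occur. By Theorem \ref{thm:kl}, Algorithm \ref{alg} then converges to a stationary point from every start, under Assumption \ref{ass}.

\section{Final Remarks}\label{Sec:Final}

With access to $\prox_{f+g}$, the complexity of \eqref{dc} is of order $L\Delta_0\eps^{-2}$. We have shown that replacing this oracle by the two separate proximal maps costs a factor of exactly order $\chi$. The unified Douglas--Rachford algorithm with constant parameters pays at least order $\chi^2$, and the single extra vector in \eqref{second} closes the gap.

The numerical constants have not been optimized. The parameters require an upper bound on $\chi$, and curved nonsmooth terms need not have a finite coupling constant. Theorem \ref{thm:lower} concerns deterministic methods in large dimension. It would be useful to find a rule that adapts $\alpha$ and $\beta$ to the angles actually met by the iterates and keeps the optimal bound.

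\end{document}
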